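# Each Individual Removes a Logarithm: Nested Evolutionary Algorithms and Simulated Annealing on Sequencing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart proved that many evolutionary algorithms eventually overtake simulated annealing, and he asked for problems on which this happens before the search space could be enumerated. We study this question for exact optimization of sequencing problems with additive costs, which include the travelling salesman problem and single-machine scheduling.

Suppose that annealing uses any neighborhood operator that rearranges positions without regard to the instance or the current solution, and any temperatures chosen from its history and the rounded costs. We prove that its best worst-case time on $n$ items is $(\log n)^{(1+o(1))n}$, even with restarts. For fixed $k$, a comparison-based evolutionary algorithm with $k$ individuals needs only $(\log^{(k)}n)^{(1+o(1))n}$ evaluations, where $\log^{(k)}$ is the $k$-fold logarithm. This is optimal for every $k$ within a class of hierarchical algorithms that contains both methods. With $2\log^* n$ individuals, $4^{n+o(n)}$ evaluations suffice. On multimodal instances, annealing with the usual cooling schedules is therefore overtaken after $2^{O(n)}$ evaluations, far fewer than $n!$.

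## 1 Introduction

We compare the number of evaluations that simulated annealing (SA) and evolutionary algorithms (EAs) need to find an exact minimum of a function $f:S\to\mathbf R$. The search space $S$ consists of permutations or bit strings.

Building on a bound of Ferreira and Žerovnik [6], Hart [9] showed that on multimodal functions a wide class of EAs has a higher probability of success than SA once the number of evaluations exceeds some threshold. He noted that the threshold might exceed $|S|$, and he asked for which problems it is smaller. His examples of permutation problems were the travelling salesman problem (TSP), scheduling, clustering and partitioning. He also allowed the two methods to use unrelated neighborhoods. A convincing answer should therefore not depend on a poor choice of neighborhood for SA. Nor should it depend on SA freezing, which restarts can cure.

Rigorous lower bounds for SA usually fix the neighborhood [4, 17]. So do comparisons with EAs [13], and hierarchies in the population size on specially constructed functions [20]. For the TSP, an instance-independent neighborhood without false local optima must have superexponential size [18], and there are instances with very many deep local optima [15]. Neither fact bounds the time of a search that can reheat or restart. On the positive side, EAs can imitate the dynamic program of Bellman [1] and Held and Karp [10] if they are given an exponentially large population of partial solutions [5, 21].

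We consider the class of problems to which that dynamic program applies, and we treat $f$ as a black box. Our main result concerns *hierarchical annealers*. At depth one, these are SA with an arbitrary instance-independent distribution on rearrangements of positions and an almost arbitrary temperature rule. At depth $k$, a candidate is made by discarding the order of a segment and optimizing that segment at depth $k-1$. For every fixed $k$ we prove that the best worst-case time at depth $k$ is

$$(\log^{(k)} n)^{(1+o(1))n}.$$

This time is attained by a simple EA with $k$ individuals. Thus SA can beat enumeration, but no neighborhood of this kind brings it to singly exponential time. The EA with two individuals takes a time that is a vanishing power of the best time for SA. Depth $\log^* n-O(1)$ is necessary and sufficient for time $2^{O(n)}$.

We prove two further separations. On the metric TSP, SA with $r$-opt moves and fixed $r$ needs $n^{\Omega(n/r)}$ evaluations in the worst case, even with reheating and restarts, while the EA needs $4^{n+o(n)}$. On adjacent NK landscapes of fixed width at least two, SA with the best instance-independent distribution of bit flips needs $2^{\Theta(\sqrt n)}$ evaluations in the worst case, while the EA with $\lceil\log n\rceil$ individuals is polynomial.

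The upper bounds turn the divide-and-conquer method of Savitch [19] and of Gurevich and Shelah [7] (see also [3]) into mutation and selection. Nesting one search inside another is an old idea [2, 11], and Rajasekaran and Reif [16] used it to exploit separators in annealing. We do not claim a faster TSP algorithm, since methods that read the distance matrix are faster [10, 12]. The main technical contribution is the lower bound. We hide the optimum among many minima of a coarser function, so that only a comparison between two tied solutions can reveal it. We then show that each level of the hierarchy almost never produces the ties that it needs.

Section 2 defines the problems and algorithms. Section 3 gives the bounds on SA for NK landscapes and the TSP. Section 4 proves the lower bound for hierarchical annealers. Section 5 analyzes the EA and answers Hart's question. Section 6 discusses limitations.

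## 2 Background

Time is measured in evaluations of $f$, and an algorithm *finds* a solution when it evaluates it. We write $\log$ for $\log_2$, and $\log^* n$ for the least $k$ with $\log^{(k)}n\le1$.

### 2.1 Sequencing Problems and Chain Problems

For a permutation $x=(x_1,\dots,x_n)$ of $n$ items, let $X_i=\{x_1,\dots,x_i\}$. The *width* $w\ge1$ is a constant, and entries with index above $n$ are omitted.

**Definition 1** A *sequencing problem* is a function on permutations of the form
$$f(x)=\sum_{i=1}^n g_i(X_{i-1};x_i,\dots,x_{i+w}).$$
A *chain problem* is a function on $\{0,1\}^n$ of the form $f(x)=\sum_{i} g_i(x_i,\dots,x_{i+w})$. The $g_i$ are arbitrary real functions.

The TSP with a fixed home city is a sequencing problem. So is single-machine scheduling in which each job has a cost that depends on its completion time. Linear ordering, and partitioning into clusters of size $w+1$ with additive cluster costs, are further examples. Chain problems are NK landscapes with adjacent interactions on a line and arbitrary tables.

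### 2.2 A Nested Evolutionary Algorithm

To *scramble* an interval of positions is to put its items in uniformly random order. For bit strings, it is to redraw its bits uniformly.

Fix integers $b_1,\dots,b_k\ge2$. They define a tree of intervals called *blocks*. The block of level $0$ is $[1,n]$. A block of level $j-1$ is divided into $b_j$ children of level $j$, as equal as possible, with $w$ *pivot* positions between consecutive children. Children may be empty. If a block has at most $w(b_j-1)$ positions, all of them are pivots. Blocks of level $k$ have no children. A block of level $j$ has length at most
$$m_j=n/(b_1\cdots b_j).$$

```
Repeat forever
    Draw x uniformly from S and evaluate it
    Improve(1, x, [1,n])

Improve(j, x, W):
    Repeat
        Choose a child B of W uniformly at random
        y = x with B scrambled; evaluate y
        if j < k then y = Improve(j+1, y, B)
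        if f(y) <= f(x) then x = y
    Until a coin with success probability 1/N_j succeeds
    Return x
```

Figure 1: **Pseudo Code for the Nested EA**

Figure 1 describes the algorithm. Its population consists of the at most $k$ parents held by the active calls, each with its block. As with SA, we do not count the current offspring. The parameters $N_j$ are given in Section 5 and do not depend on $f$. The algorithm has no clock, so it is a finite homogeneous Markov chain, like the search algorithms in [9].

### 2.3 Simulated Annealing

At temperature $T\in[0,\infty]$, the *Boltzmann criterion* accepts a change $\Delta\le0$ in $f$ always, and a change $\Delta>0$ with probability $e^{-\Delta/T}$.

**Definition 2** An *annealer* holds one current solution. At each step it chooses a candidate and a temperature and applies the Boltzmann criterion. The initial solution, the candidates and the temperatures are chosen by randomized rules. These rules may use the earlier solutions, the earlier acceptance decisions, and the whole rounded function $\lfloor f\rfloor$, but nothing else about $f$.

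The schedule may thus be tuned to the instance up to rounding, and it may react to acceptance rates. Steps at $T=\infty$ provide reheating and restarts. We consider two kinds of neighborhood.

A *move* is a map $x\mapsto(x_{\sigma(1)},\dots,x_{\sigma(n)})$ on permutations, or $x\mapsto x\oplus\sigma$ on bit strings. An annealer is *oblivious* if its $i$th candidate is obtained from the current solution by a move $\sigma_i$, where the sequence $\sigma_1,\sigma_2,\dots$ is drawn in advance from a law that depends only on $n$. This covers random swaps, insertions, reversals, scrambles and bit flips, with any rates and any dependence on time. The nested EA with $k=1$ is an oblivious annealer.

On the symmetric TSP, an *$r$-opt annealer* is one whose candidate always differs from the current tour by the exchange of at most $r$ edges. It need not be oblivious.

## 3 Bounds on Simulated Annealing

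Our lower bounds rest on the fact that no temperature can detect a small relative change in $\Delta$.

**Lemma 1** Let $\Delta\ne0$ and $|\Delta'-\Delta|\le\epsilon|\Delta|$ with $\epsilon\le1/2$. At every temperature, the acceptance probabilities for $\Delta$ and $\Delta'$ differ by at most $\epsilon$.

**Proof.** The two numbers have the same sign, so we may assume that $\Delta>0$ and $0<T<\infty$. With $u=\Delta/T$, the mean value theorem bounds the difference by $\epsilon ue^{-u/2}\le 2\epsilon/e$. ■

Let $f_0$ be integer valued, and let $Z$ be a nonempty set of its global minima. For $z\in Z$, let $h_z:S\to[0,1]$ vanish exactly at $z$, and put $f_z=f_0+\epsilon h_z$ with $0<\epsilon\le1/2$. Then $z$ is the unique minimum of $f_z$, and $\lfloor f_z\rfloor=f_0$. A step is a *tie* if its candidate differs from the current solution but has the same value of $f_0$.

**Lemma 2** Let $p$ be the probability that an annealer run on $f_0$ meets a tie within $t$ evaluations. For uniformly random $z\in Z$, the probability that it finds $z$ within $t$ evaluations of $f_z$ is at most $p+\epsilon t+t/|Z|$.

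**Proof.** Run the annealer on $f_0$ and on $f_z$ with the same random numbers. While the runs agree, they choose the same candidate and temperature. If the candidate is the current solution, both accept it. Otherwise, unless the step is a tie, $f_0$ changes by at least $1$. By Lemma 1 the runs then separate with probability at most $\epsilon$. So they separate with total probability at most $p+\epsilon t$. The run on $f_0$ is independent of $z$, and it finds $z$ with probability at most $t/|Z|$. ■

**Theorem 1** For every oblivious annealer, every $n\ge2$ and every $t$, there is a chain problem of width $2$ on which it finds the optimum within $t$ evaluations with probability at most $3t\,2^{-\ell}$, where $\ell=\lfloor\sqrt{n/2}\rfloor$.

**Proof.** Divide the first $2\ell^2$ bits into $\ell$ segments of the form $(u_1,v_1,\dots,u_\ell,v_\ell)$. In each segment impose the constraints $u_i=u_{i+1}$ and $v_i=c_iu_i$, where all the $c_i$ in all segments are independent fair bits. Constrain each remaining bit to be $0$. Give the constraints distinct powers of two as weights, and let $f_0$ be the total weight of the violated constraints.

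The zeros of $f_0$ form a linear space $Z$ of size $2^\ell$. Since the constraints are linear, $f_0(x\oplus\sigma)=f_0(x)$ exactly when $\sigma\in Z$.

Fix $\sigma\ne0$. If all its $u$-bits vanish, then $\sigma\notin Z$. Otherwise take its first segment with a nonzero $u$-bit. Membership in $Z$ forces the $v$-bits of that segment to equal the $c_i$, which has probability $2^{-\ell}$. The moves are independent of the $c_i$, so the mean of $p$ is at most $t2^{-\ell}$.

Apply Lemma 2 with $\epsilon=2^{-\ell}$ and with $h_z$ equal to the Hamming distance from $z$ divided by $n$. Each $f_z$ is a chain problem of width $2$. The bound holds on average, and hence for some instance. ■

For the TSP we can exclude ties altogether.

**Theorem 2** Let $r\ge2$ and $n>2r$. For every $r$-opt annealer and every $t$, there is a metric TSP instance on $n$ cities on which it finds the optimal tour within $t$ evaluations with probability at most
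$$2t\,\bigl(100\,n^{-1/(2r-1)}\bigr)^n.$$

**Proof.** Put $d=n^{1/(2r-1)}/4$. The bound is trivial if $d<2$, so assume that $d\ge2$. Then $n\ge512$. Call a cycle *short* if it has at most $2r$ edges. Let $G$ be a random graph with edge probability $q=d/n$, and obtain $G'$ by deleting every edge that lies on a short cycle.

Fix a tour $H$ and condition on $H\subseteq G$. Then $H\subseteq G'$ unless $G$ contains a short cycle $C$ that shares an edge with $H$. Such a cycle has $s(C)\ge1$ edges outside $H$.

Write a cycle of this kind with $L$ edges as a closed walk whose last edge is outside $H$. Give edges of $H$ weight $1$ and other edges weight $q$. There are $n$ starting points, fewer than $L$ places for a step along $H$, and two directions for that step. The last step has weight $q$, and the choices for each remaining step have total weight at most $d+2\le2d$. Hence
$$\sum_C q^{s(C)}\le\sum_{L=3}^{2r}L(2d)^{L-1}\le4r(2d)^{2r-1}=\frac{4rn}{2^{2r-1}}\le n.$$

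Harris's inequality [8] states that decreasing events are positively correlated under a product measure. So the conditional probability that $H\subseteq G'$ is at least $\prod_C(1-q^{s(C)})\ge e^{-2n}$. The expected number of tours in $G'$ is therefore at least
$$\frac{n!}{2n}\,q^ne^{-2n}\ge\frac{(d/e^3)^n}{2n}\ge\bigl(n^{1/(2r-1)}/100\bigr)^n.$$
Fix a graph $G'$ whose set $Z$ of tours is at least this large.

Give the edges of $G'$ length $0$, and give the other edges distinct powers of two. Add a large common integer to all lengths so that the triangle inequality holds strictly. Let $f_0$ be the tour length. Two tours of equal length use the same edges outside $G'$. If they are distinct $r$-opt neighbors, their symmetric difference is a nonempty subgraph of $G'$ with even degrees and at most $2r$ edges. It would contain a short cycle, which is impossible. Thus $p=0$.

Let $h_z(x)$ be the fraction of the edges of $x$ that are not in $z$, and let $\epsilon=\min(1/2,1/|Z|)$. Then $f_z$ is a metric TSP instance, and Lemma 2 gives the result. ■

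For two-opt, a constant probability of success thus requires $(n!)^{1/3-o(1)}$ evaluations.

## 4 Analysis of Hierarchical Annealers

We now turn to general sequencing problems. The following class contains both the oblivious annealers and the nested EA.

**Definition 3** A *call* works on an interval of positions of its caller's solution, which we call its *window*. Its input consists of the set of items before the window, the set of items in the window, and a message of $n$ bits chosen by the caller. The call chooses an initial ordering of the window, performs steps, and may eventually return its current ordering. Each step forms a candidate and applies the Boltzmann criterion. Orderings are evaluated by inserting them in the caller's solution.

1. In a call of *depth* $1$, candidates are produced by a sequence of moves within the window. The sequence is drawn in advance from a law that depends only on the input.
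2. In a call of *depth* $j\ge2$, a candidate is produced by making a call of depth $j-1$ on a subinterval of the window and substituting the result.

Initial orderings, subintervals, messages, temperatures and return times are chosen by randomized rules. These may use the input, $\lfloor f\rfloor$, and the call's own earlier orderings and decisions. A *hierarchical annealer of depth $k$* makes successive independent calls of depth $k$ with window $[1,n]$.

Each initial ordering costs one evaluation, and so does each step of depth $1$. Windows may overlap and may be chosen adaptively, and a call has unlimited memory of its own history.

An oblivious annealer is a single call of depth $1$. In the nested EA, scrambling a block and running Improve$(j,\cdot,\cdot)$ on it is a call of depth $k+1-j$ at temperature zero. So the nested EA with $k$ individuals has depth $k$.

**Theorem 3** There is an absolute constant $L^*$ with the following property. Let $k\ge1$ and $L=\log^{(k)}n\ge L^*$. For every hierarchical annealer of depth $k$, there is a sequencing problem on $n$ items on which it finds the optimum within
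$$\left(\frac{L}{100\log L}\right)^n$$
evaluations with probability at most $0.95^n$.

We construct a random instance, prove three lemmas about it, and then prove the theorem. All estimates assume that $L^*$, and hence $n$, is large.

**Parameters.** Let $K_0=n$. For $1\le j\le k$, let $K_j$ be the largest power of two not exceeding $\log K_{j-1}/(4\log\log K_{j-1})$. Write $L_j=\log^{(j)}n$. If $K_{j-1}\ge\sqrt{L_{j-1}}$, then $K_j\ge L_j/(16\log L_j)\ge\sqrt{L_j}$. By induction all the $K_j$ are large, and the number $t$ of evaluations in the theorem satisfies
$$t\le(K_k/6)^n. \tag{1}$$
Since $\log K_j\le\log\log K_{j-1}$, we also have
$$K_{j-1}\ge K_j^{4K_j}. \tag{2}$$

Put $K=K_1\le\log n$ and $\ell=\lfloor n/K\rfloor$, so that $K\ell\ge n-K\ge0.99n$. Let $a_j=K/K_j$ for $1\le j\le k$, and let $a_{k+1}=K/2$. Then $a_1=1$, and each $a_j$ divides $a_{j+1}$.

**The instance.** Divide the first $K\ell$ positions into $K$ *periods* of length $\ell$. Divide $K\ell$ of the items into an odd and an even *group*, each consisting of $\ell$ *classes* of $K/2$ items. The group with the parity of $p$ is *active* in period $p$. Assign each of the remaining items to its own remaining position. Now make the following independent uniform choices.

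- For each period $p$ and each subset $U$ of its inactive group, choose a bijection $\rho_{p,U}$ from the positions of the period to the active classes.
- For each class, choose a bijection $\lambda$ from its items to $\{1,\dots,K/2\}$.
- For each *arc* $(A,u)$, where $A$ is a set of items and $u\notin A$, choose a weight in $\{1,\dots,(n!)^3\}$.

The arcs of a permutation $x$ are the pairs $(X_{i-1},x_i)$. Consider an arc $(A,u)$ whose position $i=|A|+1$ lies in period $p$. Its *key* $U$ is the intersection of $A$ with the inactive group. The arc is *$j$-good* if
$$u\in\rho_{p,U}(i)\qquad\text{and}\qquad\lambda(u)\equiv\lceil p/2\rceil\pmod{a_j}.$$
An arc at a position beyond $K\ell$ is $j$-good, for every $j$, if $u$ is the item assigned to that position.

Every $(j+1)$-good arc is $j$-good. Consecutive $1$-good arcs within a period add only active items. They therefore have the same key, and so they use distinct classes.

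Let $f_j(x)$ be the total weight of the arcs of $x$ that are not $j$-good. With $\delta=(n!)^{-6}$, define
$$F_j=f_1+\delta f_2+\dots+\delta^{j-1}f_j,\qquad f=F_{k+1}.$$
The function $f$ is a sum over arcs, so it is a sequencing problem. Exactly one permutation $z$ has only $(k+1)$-good arcs. In period $p$ it takes the item with label $\lceil p/2\rceil$ from each active class, in the order prescribed by $\rho$. This $z$ is the unique optimum, and it determines $\lambda$.

The function $F_j$ depends on $\lambda$ only through $\lambda\bmod a_j$. Its values are multiples of $\delta^{j-1}$, and $0\le f_i\le(n!)^4$ for all $i$. It follows that $\lfloor f\rfloor=F_1$, and that $F_j(x)=F_j(y)$ implies $f_j(x)=f_j(y)$. It also follows that $0\le f-F_j\le2\delta^j(n!)^4$. Hence, whenever $F_j(x)\ne F_j(y)$,
$$\bigl|(f(y)-f(x))-(F_j(y)-F_j(x))\bigr|\le\frac{|F_j(y)-F_j(x)|}{n!}. \tag{3}$$

Call distinct permutations $x$ and $y$ *$j$-twins* if they have the same set of arcs that are not $j$-good. Call the weights *generic* if, for all $j\le k$, distinct permutations with equal $f_j$ are $j$-twins. Two different sets of arcs have equal weight with probability at most $(n!)^{-3}$. So the weights are generic with probability at least $1-k/n!$.

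**Lemma 3** Let $x$ and $y$ be $j$-twins. Let $\alpha$ be the first position at which they differ, and let $\beta\ge\alpha$ be least with $X_\beta=Y_\beta$. Then all arcs of $x$ and $y$ at positions in $[\alpha,\beta]$ are $j$-good. Moreover, $\alpha$ lies in some period $p$, and $y$ places the item $x_\alpha$ at a position in $(\alpha,\beta]$ that lies in a period $p'\ge p+2a_j$.

**Proof.** At position $\alpha$ the arcs of $x$ and $y$ differ in their item. At positions in $(\alpha,\beta]$ they differ in their set. An arc determines its position, so none of these arcs is shared, and all are $j$-good. A position beyond $K\ell$ admits only one good item, so $\alpha$ lies in a period $p$.

Since $X_\beta=Y_\beta$, the permutation $y$ places $x_\alpha$ in $(\alpha,\beta]$, and it does so by a $j$-good arc. The period $p'$ of this arc has the parity of $p$, and $\lceil p'/2\rceil\equiv\lambda(x_\alpha)\equiv\lceil p/2\rceil \pmod{a_j}$. Thus $p'\equiv p\pmod{2a_j}$.

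The items $x_\alpha$ and $y_\alpha$ belong to the same class, and consecutive good arcs in a period use distinct classes. Hence $p'\ne p$. ■

The next lemma shows that a move chosen in advance almost never joins two twins, whichever solution it is applied to.

**Lemma 4** For a fixed move $\sigma$, the probability that $\sigma$ maps some permutation to one of its $1$-twins is at most $K^{-2.5n}$.

**Proof.** Suppose that $\sigma$ maps $x$ to its $1$-twin $y$, and take $\alpha,\beta,p$ from Lemma 3. Period $p+1$ lies inside $[\alpha,\beta]$. Let $U$ be the key of $x$ in this period. For each period $q$ that meets $[\alpha,\beta]$, the arcs of $y$ in the intersection have a common key $U_q$. We have $x_\alpha\in U$ and $x_\alpha\notin U_{p+1}$, so $U\ne U_{p+1}$.

Let $i$ be a position in period $p+1$. The item $x_i$ occurs in $y$ at position $\sigma^{-1}(i)\in[\alpha,\beta]$. This position lies in a period $q(i)$ with the parity of $p+1$. Both arcs are good, so
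$$\rho_{p+1,U}(i)=\rho_{q(i),U_{q(i)}}\bigl(\sigma^{-1}(i)\bigr).$$
The bijection $\rho_{p+1,U}$ never appears on the right. For fixed $p$, $U$ and $(U_q)$, these $\ell$ equations therefore hold with probability at most $1/\ell!$.

There are at most $K$ choices of $p$ and $2^{n/2}$ choices of $U$. The keys $U_q$ with $q\equiv p+1\pmod 2$ are increasing subsets of one group. They extend to a chain indexed by all $K/2$ periods of that parity, and there are at most $(K/2+1)^{n/2}$ such chains. The total probability is at most
$$K(K+2)^{n/2}/\ell!\le K^n/\ell!.$$
By (2), $\ell!\ge(\ell/e)^\ell\ge n^{0.9\ell}\ge K^{3.6K\ell}\ge K^{3.5n}$. ■

**Lemma 5** Let $2\le j\le k$. Condition on $\rho$, the weights and $\lambda\bmod a_{j-1}$. Fix an ordering of a window, together with the set of items before it. The probability that its arcs are $j$-good throughout some $2a_j-1$ consecutive periods is at most $K\,K_j^{-3n}$.

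**Proof.** Fix the first of these periods, in at most $K$ ways. Consider that period and every second one after it. This gives $a_j$ periods with the same active group, whose values $\lceil p/2\rceil$ run through all residues modulo $a_j$. We may assume that their arcs are $(j-1)$-good, since otherwise the probability is zero. Each active class then has exactly one item in each of these periods.

The known residues split each class into $a_{j-1}$ parts of size $m=K_{j-1}/2$. On different parts, $\lambda$ is given by independent uniform bijections onto the labels with the appropriate residue. Each part of an active class contains $c=a_j/a_{j-1}=K_{j-1}/K_j$ of the items under consideration. These items must receive $c$ distinct prescribed residues modulo $a_j$, and each residue is carried by $m/c$ labels. The probability of this is
$$\frac{(m/c)^c}{m(m-1)\cdots(m-c+1)}\le(e/c)^c,$$
because the denominator is at least $(m!)^{c/m}\ge(m/e)^c$.

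Multiplying over the $\ell a_{j-1}$ parts and using (2) gives
$$(eK_j/K_{j-1})^{K\ell/K_j}\le K_j^{-3.5K\ell}\le K_j^{-3n}.$$
■

**Proof of Theorem 3.** Draw the instance independently of the algorithm's random numbers. Number the calls in the order in which they start. Give call $c$ its own random string $\omega_c$, which includes a fresh uniform variable for each acceptance decision. Within $t$ evaluations, at most $t$ calls start and at most $t$ steps are completed. A call has at most $3^n2^n=6^n$ possible inputs.

An *ideal* call is run in the same way as a real one, except that every acceptance decision of depth $i$ is computed from $F_i$ in place of $f$. This applies to its subcalls as well. Each $F_i$ is a sum over arcs, so these decisions do not depend on the order of the items outside the window. Also $\lfloor f\rfloor=F_1$. Hence an ideal call of depth $j$ is determined by its number, its input, the random strings, and $F_1,\dots,F_j$.

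Consider a step of depth $j$ in the real run, with current solution $x$ and candidate $y$. Call it a *tie* if $x\ne y$ and $F_j(x)=F_j(y)$. Call it a *deviation* if it is not a tie and the decisions computed from $f$ and from $F_j$ differ. Order the steps by the times of their decisions. Up to the first tie or deviation, the real run agrees with the ideal run. So if $z$ is found within $t$ evaluations, one of the following five events occurs.

1. *The weights are not generic.* This has probability at most $k/n!$.

2. *A deviation occurs.* By (3) and Lemma 1, this has probability at most $t/n!$.

3. *The weights are generic, and the first tie or deviation is a tie of depth $1$.* The move used in this step joins two $1$-twins. Over all call numbers, inputs and step numbers there are at most $t^26^n\le K^{2n}$ possible moves. This list depends only on the random strings. By Lemma 4, the probability is at most $K^{-n/2}$.

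4. *The weights are generic, and the first tie or deviation is a tie of depth $j\ge2$.* Then $x$ and $y$ are $j$-twins. They differ at both of the positions named in Lemma 3, namely $\alpha$ and the position of $x_\alpha$ in $y$. Both positions therefore lie in the window of the subcall that produced $y$. The output of that subcall is thus $j$-good throughout $2a_j-1$ consecutive periods.

   No tie or deviation occurred during the subcall, so its output is that of an ideal call of depth $j-1$. Over all call numbers and inputs there are at most $t6^n\le K_k^n$ such outputs, ignoring calls that never return. This list is determined by the random strings, $\rho$, the weights and $\lambda\bmod a_{j-1}$. By Lemma 5, the probability, summed over $j$, is at most $kK\,K_k^{-2n}$.

5. *The ideal run finds $z$ within $t$ evaluations.* The ideal run depends on $\lambda$ only through $\lambda\bmod a_k$. Given these residues, $\lambda$ is uniform among
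$$\bigl((K_k/2)!\bigr)^{2\ell a_k}\ge(K_k/2e)^{n-K}$$
possibilities, and they give distinct optima $z$. By (1), the probability is at most $(e/3)^nK^K$.

We have $e/3<0.91$, $K\le\log n$ and $k\le\log^*n$. So the five bounds sum to less than $0.95^n$. Some instance does no better than this average. ■

These instances are single-machine scheduling problems. If job $u$ has processing time $2^u$, its completion time determines the set of jobs before it. Any sum over arcs is then a sum of completion-time costs.

## 5 Analysis of Evolutionary Algorithms

We now show that the nested EA matches Theorem 3.

For a block $B$, let $\Omega(x,B)$ be the set of solutions that agree with $x$ outside $B$. Let $\Pi(x,B)$ be the set of those obtained from $x$ by altering each child of $B$ separately. For permutations, this means that the pivots and the set of items in each child stay fixed. If $B$ has level $k$, then $\Pi(x,B)=\{x\}$.

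The sets $\Pi(y,B)$ partition $\Omega(x,B)$ into parts of equal size. Let $M_j$ be the largest number of parts for a block of level $j$. We set
$$N_j=4b_j^2M_j,\qquad\tau=8M_0N_1\cdots N_k.$$

**Lemma 6** Let $f$ be a sequencing or chain problem, and let $W$ be a block of level $j-1$. With probability at least $1/2$, Improve$(j,x,W)$ returns a minimum of $f$ on $\Pi(x,W)$.

**Proof.** The positions $i,\dots,i+w$ meet at most one child of $W$. The set $X_{i-1}$ varies on $\Pi(x,W)$ only if positions $i-1$ and $i$ lie in the same child. Hence on $\Pi(x,W)$ the function $f$ is a constant plus a sum of terms $f_B$, one for each child $B$, where $f_B$ depends only on the contents of $B$. Each round of the loop alters one child and does not increase $f$. So once $f_B$ is minimal, it remains minimal.

We use downward induction on $j$. Fix a child $B$ and a round, and let $y^*$ minimize $f$ on $\Omega(x,B)$ for the current $x$. The round chooses $B$ with probability $1/b_j$. The scramble lands in $\Pi(y^*,B)$ with probability at least $1/M_j$. If $j=k$, it has then produced $y^*$. If $j<k$, the recursive call returns a solution as good as $y^*$ with probability at least $1/2$. Thus each round makes $f_B$ minimal with probability at least $\theta=1/(2b_jM_j)$, whatever has happened before.

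The number of rounds is an independent geometric variable with mean $N_j$. The probability that $f_B$ is not minimal at the end is therefore at most
$$\sum_{i\ge1}\frac{(1-\theta)^i}{N_j}\le\frac1{N_j\theta}=\frac1{2b_j}.$$
A union bound over the $b_j$ children completes the proof. ■

**Theorem 4** On every sequencing or chain problem, the nested EA finds an optimum in expected time at most $\tau$. It fails to find one within $t$ evaluations with probability at most $2^{-\lfloor t/(2\tau)\rfloor}$.

**Proof.** The expected cost $E_j$ of Improve$(j,\cdot,\cdot)$ satisfies $E_j=N_j(1+E_{j+1})$, with $E_{k+1}=0$. Hence $1+E_j\le2N_j\cdots N_k$.

The passes through the outer loop are independent. By Lemma 6, each finds an optimum with probability at least $1/(2M_0)$. By Wald's identity, the expected time from the start of a pass is at most $4M_0N_1\cdots N_k$.

From any state, the current pass ends after an expected time of at most $\sum_jE_j\le4N_1\cdots N_k$. So the expected time to find an optimum is at most $\tau$ from every state. Now apply Markov's inequality to successive stretches of $2\tau$ evaluations. ■

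**Corollary 1** With suitable $b_j$, independent of $f$, the following bounds hold for sequencing problems.

1. With $k$ individuals, where $1\le k<\log^*n$, we have $\tau\le(4\lceil\log^{(k)}n\rceil)^n2^{o(n)}$. For $k=\log^*n-1$ this is $8^{n+o(n)}$.
2. With fewer than $2\log^*n$ individuals, $\tau\le4^{n+o(n)}$.

For chain problems the following bounds hold.

3. With a fixed number $k$ of individuals, $\tau=2^{O(n^{1/(k+1)})}$.
4. With $\lceil\log n\rceil$ individuals, $\tau=O(n^{w+4})$.

**Proof.** For permutations, a part is specified by the items at the pivots and by the child that contains each other item. Hence
$$M_j\le n^{wb_{j+1}}\,b_{j+1}^{m_j}\quad(j<k),\qquad M_k\le n^{m_k}.$$
In the first two cases we will have $b_j\le\lceil\log n\rceil$ and at most $2\log^*n$ levels. The factors $n^{wb_j}$ and $4b_j^2$ then contribute $2^{o(n)}$ in total, and we omit them.

For the first bound take $b_j=\lceil\log^{(k+1-j)}n\rceil$. Then $b_{j+1}\le2^{b_j}$ and $n\le2^{b_k}$. For $j\ge1$, the factor $M_j$ therefore contributes at most $2^{b_jm_j}=2^{m_{j-1}}$. Since $m_0+m_1+\cdots\le2n$, these factors multiply to at most $4^n$. The factor $M_0$ contributes $b_1^n$. For $k=\log^*n-1$ we have $b_1=2$.

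For the second bound, put $s=\log^*n$ levels with $b_j=2$ before the sequence used for $k=\log^*n-1$. The new levels contribute at most $2^{n+n/2+\cdots}\le4^n$. The old levels now act on blocks shorter by a factor of $2^s$, and they contribute at most $8^{n/2^s}=2^{o(n)}$.

For bit strings, $M_j\le2^{w(b_{j+1}-1)}$ for $j<k$, and $M_k\le2^{m_k}$. The third bound follows by taking every $b_j$ equal to $\lceil n^{1/(k+1)}\rceil$. For the fourth take $b_j=2$. Then every $M_j$ is at most $2^w$, so $\tau\le2^{w+3}(2n)^{w+4}$. ■

Combining the upper and lower bounds gives our main result.

**Corollary 2**

1. For every fixed $k$, the least worst-case expected time of a hierarchical annealer of depth $k$ on sequencing problems is $(\log^{(k)}n)^{(1+o(1))n}$. The nested EA with $k$ individuals attains it. For oblivious annealers it is $(\log n)^{(1+o(1))n}$.
2. For every constant $C>8$, the least depth at which worst-case expected time $C^n$ is possible on sequencing problems is $\log^*n-O(1)$.
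3. On chain problems of width $w\ge2$, the least worst-case expected time of an oblivious annealer is $2^{\Theta(\sqrt n)}$.

**Proof.** The upper bounds are in Corollary 1, since the nested EA with $k=1$ is an oblivious annealer. The lower bounds follow from Theorems 3 and 1. For the second statement, choose a constant $c$ so large that $k\le\log^*n-c$ implies $L\ge L^*$ and $L/(100\log L)\ge2C$. ■

We return to Hart's question. In his setting, SA has a uniformly random start, an arbitrary fixed neighborhood operator and prescribed temperatures $T_1,T_2,\dots$. The function is *multimodal* if some solution has no path of non-worsening transitions to an optimum. This is the condition $R<1$ of [9].

**Theorem 5** Let $f$ be a sequencing or chain problem that is multimodal for such an SA. Suppose that every worsening transition raises $f$ by at least $\Delta>0$. Suppose also that $T_i\le2^n\Delta$ for all $i$, and that $T_i\le\Delta/\ln(8\tau)$ for all $i>s$. Then the nested EA has a strictly greater probability than SA of finding an optimum within $t$ evaluations whenever
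$$t\ge t_0=4\tau\bigl(1+\log|S|+(n+1)s\bigr).$$

**Proof.** We follow the argument of [6]. SA fails if it starts at a solution with no non-worsening path to an optimum and then accepts no worsening transition. At step $i$ it accepts such a transition with probability at most $e^{-\Delta/T_i}$. We have $1-e^{-\Delta/T_i}\ge2^{-n-1}$ for every $i$. For $i>s$ we have $1-e^{-\Delta/T_i}\ge1-1/(8\tau)\ge2^{-1/(4\tau)}$. So SA fails with probability at least
$$|S|^{-1}\,2^{-(n+1)s}\,2^{-t/(4\tau)}.$$
By Theorem 4, the EA fails with probability less than $2^{1-t/(2\tau)}$. For $t\ge t_0$, this last quantity is at most the displayed one. ■

The hypotheses hold with $s=2^{O(n)}$ for geometric cooling that starts below $2^n\Delta$, has a fixed ratio, and has stages of length $2^{O(n)}$. When $\tau=2^{O(n)}$, they also hold with $s=2^{O(n)}$ for $T_i=c\Delta/\ln(i+1)$ with constant $c$ and large $n$.

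For these schedules, the EA with fewer than $2\log^*n$ individuals has $t_0=2^{O(n)}=|S|^{o(1)}$ on every multimodal sequencing problem. On multimodal chain problems, $\lceil\log n\rceil$ individuals give a polynomial $t_0$ whenever $s$ is polynomial.

## 6 Discussion

The separations in Theorems 1, 2 and 3 do not come from freezing, because they allow reheating and restarts. They come from the comparisons that an algorithm can make. An annealer compares a solution only with a blind modification of it. A second individual allows two solutions to be compared after each has been optimized separately, and every further individual repeats this gain.

Singly exponential time is the best possible for sequencing problems given as a black box. If $f$ only indicates whether $X_{\lfloor n/2\rfloor}$ equals a hidden set, any algorithm needs $\Omega(2^n/\sqrt n)$ evaluations.

Our results concern exact optimization in the worst case, and they are asymptotic. The hard instance depends on the algorithm. Its costs have polynomially many bits, but many of its solutions are extremely close to optimal. The lower bounds therefore say nothing about approximation or about small integer costs. The instances in Theorem 3 are also specified by tables of exponential size.

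For $k\ge2$, the lower bound is proved for hierarchical annealers and not for every algorithm that stores $k$ solutions. Some restriction is necessary, because an algorithm that can freely write and read permutations in side memory can imitate a larger population. The bound does not cover crossover, parallel tempering, or moves chosen by inspecting the instance.

Finally, Theorem 2 gives a superexponential bound for the TSP itself only when moves exchange $o(\log n)$ edges. Whether an oblivious annealer with larger moves can solve every TSP instance in time $2^{O(n)}$ remains open.

## References

[1] R. Bellman, *Dynamic programming treatment of the travelling salesman problem*, J. ACM, 9 (1962), pp. 61–63.

[2] H.-G. Beyer and H.-P. Schwefel, *Evolution strategies: a comprehensive introduction*, Natural Computing, 1 (2002), pp. 3–52.

[3] H. L. Bodlaender, F. V. Fomin, A. M. C. A. Koster, D. Kratsch, and D. M. Thilikos, *A note on exact algorithms for vertex ordering problems on graphs*, Theory of Computing Systems, 50 (2012), pp. 420–432.

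[4] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein, *Time lower bounds for the Metropolis process and simulated annealing*, arXiv:2312.13554, 2023.

[5] B. Doerr, A. Eremeev, F. Neumann, M. Theile, and C. Thyssen, *Evolutionary algorithms and dynamic programming*, Theoretical Computer Science, 412 (2011), pp. 6020–6035.

[6] A. G. Ferreira and J. Žerovnik, *Bounding the probability of success of stochastic methods for global optimization*, Computers Math. Applic., 25 (1993), pp. 1–8.

[7] Y. Gurevich and S. Shelah, *Expected computation time for Hamiltonian path problem*, SIAM J. Computing, 16 (1987), pp. 486–502.

[8] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc., 56 (1960), pp. 13–20.

[9] W. E. Hart, *A theoretical comparison of evolutionary algorithms and simulated annealing*, Sandia report SAND-95-2079C, 1995; also in Evolutionary Programming V, 1996, pp. 147–154.

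[10] M. Held and R. M. Karp, *A dynamic programming approach to sequencing problems*, J. SIAM, 10 (1962), pp. 196–210.

[11] M. S. Hussin and T. Stützle, *Hierarchical iterated local search for the quadratic assignment problem*, in Hybrid Metaheuristics, 2009, pp. 115–129.

[12] Jabal Ameli, Mohrin, Nederlof, and Wang, *A subexponential-time algorithm for the traveling salesperson problem*, arXiv:2612.27184, 2026.

[13] T. Jansen and I. Wegener, *A comparison of simulated annealing with a simple evolutionary algorithm on pseudo-Boolean functions of unitation*, Theoretical Computer Science, 386 (2007), pp. 73–93.

[14] S. Kirkpatrick, C. D. Gelatt, Jr., and M. P. Vecchi, *Optimization by simulated annealing*, Science, 220 (1983), pp. 671–680.

[15] C. H. Papadimitriou and K. Steiglitz, *Some examples of difficult traveling salesman problems*, Operations Research, 26 (1978), pp. 434–443.

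[16] S. Rajasekaran and J. H. Reif, *Nested annealing: a provable improvement to simulated annealing*, Theoretical Computer Science, 99 (1992), pp. 157–176.

[17] G. H. Sasaki and B. Hajek, *The time complexity of maximum matching by simulated annealing*, J. ACM, 35 (1988), pp. 387–403.

[18] S. Savage, P. Weiner, and A. Bagchi, *Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient*, J. Computer and System Sciences, 12 (1976), pp. 25–35.

[19] W. J. Savitch, *Relationships between nondeterministic and deterministic tape complexities*, J. Computer and System Sciences, 4 (1970), pp. 177–192.

[20] T. Storch, *On the choice of the parent population size*, Evolutionary Computation, 16 (2008), pp. 557–578.

[21] M. Theile, *Exact solutions to the traveling salesperson problem by a population-based evolutionary algorithm*, in Evolutionary Computation in Combinatorial Optimization, 2009, pp. 145–155.
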